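# A Short Proof of the Mean-Field Formula for Age of Information in Random Access Networks under Last-Come First-Serve with Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yang, Arafa, Quek, and Poor found the average age of information (AoI) of a Poisson bipolar network with Bernoulli arrivals, unit buffers with replacement, slotted ALOHA, and Rayleigh fading. Their formula rests on a mean-field assumption and involves a fixed-point equation for the distribution of the transmission success probability. We give a short proof of both the formula and the equation under the same assumption. The proof looks back to the last slot in which a link could have delivered a packet. That slot determines both the age and the buffer state, so the whole queueing analysis reduces to two geometric means and one geometric series. No Markov chain is solved and no queueing formula is quoted. In the same mean-field model, we also obtain the outage probability of peak AoI, show that the average AoI is finite whenever the access probability is below one, and show that the fixed-point equation always has a solution but can have more than one.

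**Index Terms**—Age of information, Poisson bipolar network, mean-field model, meta distribution, backward recurrence time.

## I. Introduction

The age of information (AoI) at a receiver is the time since its newest packet was generated [1]. When many links share a spectrum, their ages are coupled. A link with a poor channel keeps its packets longer, transmits more often, and degrades the channels of its neighbors. An analysis must therefore supply two quantities for each link: its age, and the fraction of time it has something to send.

For Poisson networks with packet replacement, Mankar *et al.* [2] bounded the spatial distribution of the mean peak AoI. Yang, Arafa, Quek, and Poor [3], [4] determined the network average AoI under a mean-field assumption. Their main result, [4, Theorem 2], is an integral against a distribution that satisfies the fixed-point equation of [4, Theorem 1].

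Their proof treats the two quantities separately. For the age, it passes to an infinite-buffer preemptive queue, quotes the G/G/1 formula of [5], and evaluates the four terms in it. That formula in turn rests on an embedded Markov chain, a drift criterion, and a renewal calculation of areas. For the buffer state, a second Markov chain is solved. The single-link age has also been derived from the stationary law of a two-dimensional chain [6] and from generating functions [7].

A more direct device is known for multi-hop networks, where the age is traced backward one hop at a time. It is used by Tripathi, Talak, and Modiano [8] and by Kaswan and Ulukus [9]. It is related to the fake updates used by Yates [10], and the resulting sum of geometric variables is visible in the transform of [7, Theorem 4]. We borrow this device. In those works it serves to compute the age, whereas the interference here also depends on whether a buffer is really occupied.

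### A. Approach and Summary of Results

Call a slot *open* for a link if a packet would be delivered in it, should the buffer hold one. Starting from slot $t$, go back $B$ slots to the last open slot, and then $C$ further slots to the last arrival. Then

$$
\text{age}=B+C,\qquad \text{buffer empty}\iff\text{no arrival in the latest }B\text{ slots}.
$$

Under the mean-field assumption $B$ and $C$ are geometric, so both quantities can be read off at once. Our results, all within the mean-field model of [4], are as follows.

- We prove Theorems 1 and 2 of [4] for all arrival and access probabilities in $(0,1]$. The observation above replaces the auxiliary queue, the G/G/1 formula, and both Markov chains.
- For the spatial average we keep the route of [11], [12], [4], since the equation to be proved is itself a Fourier inversion formula. One integrable bound justifies the infinite product and the infinite series in it.
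- As by-products, we show that the average AoI is finite when the access probability is below one, and we derive the outage probability of peak AoI.
- We prove that the fixed-point equation always has a solution, and we give parameters for which it has at least two.

Section II describes the model, Section III contains the analysis, Section IV discusses the fixed-point equation, and Section V concludes. The main theorem uses only Appendices A–C.

**Table I. Notation Summary**

| Notation | Definition |
|---|---|
| $\lambda$; $r$ | Transmitter density; link distance |
| $\alpha$; $\delta$ | Path loss exponent; $\delta=2/\alpha$ |
| $\theta$; $\rho$ | Decoding threshold; ratio of transmit power to noise power |
| $\xi$; $p$ | Arrival probability; channel access probability |
| $\mu_i$; $a_i$ | Success probability of link $i$; fraction of slots with a non-empty buffer |
| $\varepsilon$; $\Lambda$ | $\varepsilon=\theta r^\alpha/\rho$; $\Lambda=\lambda\pi r^2\theta^\delta$ |
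| $K$ | $K=\Lambda\int_0^\infty (1+v^{\alpha/2})^{-1}dv=\Lambda\pi\delta/\sin(\pi\delta)$ |

## II. System Model

The model is that of [4]. Table I collects the notation.

### A. Spatial Configuration and Physical Layer Parameters

The transmitters form a static Poisson point process (PPP) of density $\lambda>0$ in the plane. Each has a receiver at distance $r>0$ in a uniform direction, and all use the same power. The gain over distance $d$ is $Hd^{-\alpha}$, where $\alpha>2$. The fading variables $H$ are unit-mean exponentials, independent over pairs of nodes and over slots.

The typical link has index $0$ and its receiver is at the origin. By Slivnyak's theorem the other transmitters again form a PPP of density $\lambda$. We label them $X_1,X_2,\dots$ by increasing distance from the origin.

### B. Temporal Configuration and Transmission Protocol

In each slot $t=1,2,\dots$, three things happen at every link, in this order.

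1. With probability $\xi\in(0,1]$, a packet arrives and overwrites the unit buffer.
2. With probability $p\in(0,1]$, the link is granted access. It then transmits if it holds a packet.
3. A transmitted packet is delivered and leaves the buffer if the signal-to-interference-plus-noise ratio (SINR) exceeds $\theta>0$. Otherwise it stays.

All arrivals, access decisions, and fading variables are independent.

### C. Age of Information

**Definition 1.** *The age of link $i$ is $\Delta_i(t)=t-g$, where $g$ is the arrival slot of the newest packet delivered before slot $t$.*

Let $T_i(n)$ be the slot of the $n$-th delivery. The average and peak AoI of the link are

$$
\bar\Delta_i=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Delta_i(t),\qquad
\hat\Delta_i=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\Delta_i(T_i(n)).
$$

The initial ages are finite and otherwise arbitrary. As in [4, (3)], the network average AoI is the expectation at the typical link, $\bar\Delta=\mathbb E[\bar\Delta_0]$.

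## III. Analysis

We first treat one link in a fixed environment and then average over the environment. Proofs longer than a few lines are in the Appendix.

### A. Preliminaries

*1) SINR at a typical receiver:* In a given slot, let $\zeta_i$ indicate that buffer $i$ is non-empty after the arrival step, and let $\nu_i$ indicate that link $i$ has access. Then

$$
\mathrm{SINR}_0=\frac{H_0r^{-\alpha}}{\sum_{i\ge1}\zeta_i\nu_iH_i\|X_i\|^{-\alpha}+1/\rho}. \tag{1}
$$

*2) Conditional transmission success probability:* The mean-field model gives each link a constant success probability $\mu_i\in[0,1]$. We write $\Phi$ for the topology together with these numbers, and $a_i$ for the long-run fraction of slots with $\zeta_i=1$.

**Assumption 1 (mean field).**

*(a) Given $\Phi$, the SINR of link $i$ exceeds $\theta$ with probability $\mu_i$ in each slot, independently over slots and independently of the link's arrivals and access decisions. The value $\mu_0=\mathbb P(\mathrm{SINR}_0>\theta\mid\Phi)$ is computed from (1) with $\zeta_i\sim\mathrm{Bernoulli}(a_i)$, independent of each other and of the fading and access variables.*

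*(b) The variables $\mu_1,\mu_2,\dots$ are i.i.d., are independent of the locations, and have the same cumulative distribution function (CDF) $F$ as $\mu_0$.*

These are the hypotheses used in [4]. Part (a) is its Assumption 1 as applied in its Sections III-A and III-B. Part (b) is the form in which its Appendix D uses that assumption to average over the PPP. We do not claim that they hold exactly in the interacting network.

*3) Conditional age of information:* One lemma covers all the queueing that the main theorem needs.

**Lemma 1.** *Under Assumption 1(a), given $\Phi$, almost surely and from any initial state,*

$$
\bar\Delta_i=\frac1\xi+\frac1{p\mu_i}-1,\qquad a_i=\frac{\xi}{\xi+(1-\xi)p\mu_i}, \tag{2}
$$

*where $1/0=\infty$.*

*Proof:* See Appendix A. ∎

### B. Transmission Success Probability

Put $v_i=\|X_i\|^2/(r^2\theta^\delta)$. These points form a PPP of rate $\Lambda$ on $(0,\infty)$. For $x\in[0,1]$ and $v>0$, define

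$$
q(x)=\frac{p\xi}{\xi+(1-\xi)px}\in[p\xi,\,p],\qquad b(v,x)=\frac{q(x)}{1+v^{\alpha/2}}.
$$

By Lemma 1, link $i$ transmits with probability $pa_i=q(\mu_i)$.

**Lemma 2.** *Under Assumption 1(a),*

$$
\mu_0=e^{-\varepsilon}\prod_{i\ge1}\big(1-b(v_i,\mu_i)\big). \tag{3}
$$

*Proof:* See Appendix B. ∎

**Theorem 1** ([4, Theorem 1])**.** *Under Assumption 1, $\mu_0>0$ almost surely, $F$ is continuous, and for every $u\in(0,1]$,*

$$
\begin{aligned}
F(u)=\frac12-\int_0^\infty\mathrm{Im}\bigg\{u^{-j\omega}\exp\bigg(&-j\omega\varepsilon-\Lambda\sum_{k=1}^\infty\binom{j\omega}{k}\int_0^\infty\frac{(-1)^{k+1}\,dv}{(1+v^{\alpha/2})^k}\\
&\times\int_0^1\frac{(p\xi)^k\,F(dx)}{[\xi+(1-\xi)px]^k}\bigg)\bigg\}\frac{d\omega}{\pi\omega},
\end{aligned}\tag{4}
$$

*where $j=\sqrt{-1}$.*

*Proof:* See Appendix C. ∎

### C. Average and Peak AoI

*1) Average AoI:* The main theorem now follows.

**Theorem 2** ([4, Theorem 2])**.** *Under Assumption 1, for all $\xi,p\in(0,1]$,*

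$$
\bar\Delta=\frac1\xi+\int_0^1\frac{F(dx)}{px}-1, \tag{5}
$$

*where $F$ satisfies (4). The equality holds in $[1,\infty]$.*

*Proof:* Take expectations in the first identity of (2) with $i=0$, and apply Theorem 1. ∎

**Remark 1.** In [4], formula (5) is followed by a numerical approximation in which $F$ is replaced by a moment-matched Beta law. No error bound is asserted there, and we assert none. The moments it needs are the cases $z=1,2$ of (11) below.

The rest of this section and Section IV are not needed for Theorem 2. A footnote in [4] allows the integral in (5) to diverge. This cannot happen for $p<1$.

**Corollary 1.** *Under Assumption 1, if $p<1$, then*

$$
\bar\Delta=\frac1\xi-1+\frac1p\exp\bigg(\varepsilon+K\int_0^1\frac{q(x)\,F(dx)}{(1-q(x))^{1-\delta}}\bigg)<\infty. \tag{6}
$$

*Proof:* Take $z=-1$ in (11). We have $(1-b)^{-1}-1=q/(1-q+v^{\alpha/2})$. The substitution $v=(1-q)^\delta w$ shows that $\Lambda$ times its integral over $v$ equals $Kq(1-q)^{\delta-1}$. This is bounded because $q\le p<1$. ∎

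For $\xi=1$ we have $q\equiv p$, and (6) is the known mean local delay of a Poisson bipolar network; see [11].

*2) Outage probability of peak AoI:* The variables $B$ and $C$ give the peak AoI as well.

**Corollary 2.** *Under Assumption 1, almost surely,*

$$
\hat\Delta_0=\frac1\xi+\frac1{p\mu_0}+\frac1{\xi+(1-\xi)p\mu_0}-2. \tag{7}
$$

*For a threshold $A\ge1/\xi$, put $c=A+2-1/\xi$ and $\beta=\xi(1+c)-2$. Then*

$$
\mathbb P(\hat\Delta_0>A)=F\bigg(\frac{2\xi}{p\big(\beta+\sqrt{\beta^2+4c\xi(1-\xi)}\big)}\bigg). \tag{8}
$$

*For $A<1/\xi$ the probability is one.*

*Proof:* See Appendix D. ∎

**Remark 2.** Identity (7) agrees with [4, (8)]. Formula (8) differs from Theorem 3 in the arXiv version of [4], whose proof takes the last fraction of (7) with a minus sign.

## IV. Solutions of the Fixed-Point Equation

Theorem 1, like the proof in [4], shows that $F$ satisfies (4). The discussion after Theorem 1 in [4] adds, without proof, that the right-hand side is a contraction, which would make the solution unique. In general it is not, so uniqueness cannot be added to the theorem. Sun *et al.* [13] found the analogous multiplicity for a scalar fixed-point equation in a related model.

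**Theorem 3.** *Equation (4) has a solution among the distributions on $[0,1]$ for all parameters allowed in Section II. If $p=1/2$, $\xi=1/1001$, $K=30$, and $\varepsilon\le1/2$, it has at least two. The right-hand side of (5) is at most $1004$ for one of them and at least $3000$ for another.*

*Proof:* See Appendix E. ∎

**Remark 3.** By Appendix C, a distribution solves (4) exactly when it is self-consistent in the sense of Assumption 1(b). Theorem 2 holds for each such distribution.

## V. Conclusion

The last open slot of a link determines both its age and its buffer state. In the mean-field model of [4], this reduces the temporal part of the average AoI theorem to elementary facts about geometric variables. The same model can have several self-consistent distributions. We have not addressed which of them, if any, approximates the interacting network in that case.

## Appendix

Apart from the basic properties of Poisson processes, we use three textbook results.

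- **Ergodic theorem** [14]. If $(W_t)_{t\in\mathbb Z}$ is i.i.d. and $Y_t=h\big((W_{t+n})_{n\in\mathbb Z}\big)$ is integrable, then $T^{-1}\sum_{t=1}^TY_t\to\mathbb EY_0$ almost surely.
- **Campbell's theorem** [15, §3.2]. Let $S$ be the sum of $f\ge0$ over a PPP with intensity measure $m$, where $\int f\,dm<\infty$. Then $S<\infty$ almost surely and $\mathbb Ee^{-zS}=\exp\big(-\int(1-e^{-zf})\,dm\big)$ for $\mathrm{Re}\,z\ge0$. If $f$ is bounded, this holds for all complex $z$.
- **Gil-Pelaez inversion** [16]. If a real random variable $Y$ has no atom at $y$, then $\mathbb P(Y\le y)=\frac12-\int_0^\infty\mathrm{Im}\{e^{-j\omega y}\,\mathbb Ee^{j\omega Y}\}\frac{d\omega}{\pi\omega}$, as an improper integral.

### A. Proof of Lemma 1

Fix $\Phi$ and $i$, and put $s=p\mu_i$. If $s=0$, nothing is delivered and (2) is clear, so let $s>0$.

Call a slot *open* if the link has access and its SINR exceeds $\theta$, whether or not it holds a packet. Open slots and arrivals are independent Bernoulli sequences with parameters $s$ and $\xi$. Extend both to all of $\mathbb Z$.

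Given $t$, let $d<t$ be the last open slot before $t$, and let $g\le d$ be the last arrival slot up to $d$. Almost surely $g\ge1$ for all large $t$. For such $t$, the packet that arrived in slot $g$ is not overwritten up to slot $d$. By the end of that open slot it has therefore been delivered, and the buffer is empty. Nothing is delivered strictly between $d$ and $t$. With $B=t-d$ and $C=d-g$, this gives

$$
\Delta_i(t)=B+C,\qquad \zeta_i(t)=Z:=\mathbf 1\{\text{some arrival in }d+1,\dots,t\}. \tag{9}
$$

The triple $(B,C,Z)$ is a fixed function of the two sequences as seen from $t$. By the ergodic theorem, $\bar\Delta_i=\mathbb EB+\mathbb EC$ and $a_i=\mathbb EZ$.

Now $B$ is geometric on $\{1,2,\dots\}$ with mean $1/s$. Since $d$ is independent of the arrivals, $C$ is geometric on $\{0,1,\dots\}$ with mean $1/\xi-1$, and

$$
1-a_i=\mathbb E(1-\xi)^B=\sum_{n\ge1}s(1-s)^{n-1}(1-\xi)^n=\frac{(1-\xi)s}{\xi+(1-\xi)s}.
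$$

This proves (2). ∎

### B. Proof of Lemma 2

By (1), success means $H_0>\varepsilon+\sum_i\zeta_i\nu_iH_iv_i^{-\alpha/2}$. Since $\mathbb P(H_0>y)=e^{-y}$ and the summands are independent given $\Phi$, we obtain

$$
\mu_0=e^{-\varepsilon}\prod_{i\ge1}\mathbb E\Big[e^{-\zeta_i\nu_iH_iv_i^{-\alpha/2}}\,\Big|\,\Phi\Big]
=e^{-\varepsilon}\prod_{i\ge1}\bigg(1-q(\mu_i)+\frac{q(\mu_i)}{1+v_i^{-\alpha/2}}\bigg),
$$

which is (3). ∎

### C. Proof of Theorem 1

For any distribution $G$ on $[0,1]$, let $\mathcal TG$ be the law of the product $\mu_0$ in (3) when the marks $\mu_i$ are i.i.d. with law $G$ and independent of the $v_i$. By Lemma 2, Assumption 1(b) says that $F=\mathcal TF$. We compute $\mathcal TG$.

The pairs $(v_i,\mu_i)$ form a PPP with intensity $\Lambda\,dv\,G(dx)$. Since $q\le1$,

$$
-\ln(1-b)=\sum_{k\ge1}\frac{b^k}{k}\le L(v):=\ln(1+v^{-\alpha/2}), \tag{10}
$$

and $L$ is integrable on $(0,\infty)$ because $\alpha>2$. Campbell's theorem with $f=-\ln(1-b)$ gives $\mu_0>0$ almost surely, and

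$$
\mathbb E\mu_0^z=\exp\bigg(-z\varepsilon-\Lambda\int_0^1\!\!\int_0^\infty\big[1-(1-b)^z\big]\,dv\,G(dx)\bigg) \tag{11}
$$

for $\mathrm{Re}\,z\ge0$. If $p<1$, then $f$ is bounded and (11) holds for all $z$.

For $z=j\omega$, insert the binomial series $1-(1-b)^{j\omega}=\sum_{k\ge1}(-1)^{k+1}\binom{j\omega}{k}b^k$. The numbers

$$
k\left|\binom{j\omega}{k}\right|=|\omega|\prod_{l=1}^{k-1}\Big(1+\frac{\omega^2}{l^2}\Big)^{1/2}
$$

are bounded in $k$, so (10) permits termwise integration. Thus the exponential in (4), with $G$ in place of $F$, is the characteristic function of $\ln\mu_0$.

Given $v_2,v_3,\dots$ and all the marks, $v_1$ is uniform on $(0,v_2)$, and $\mu_0$ is strictly increasing in $v_1$ because $q>0$. Hence $\mu_0$ has no atoms. Gil-Pelaez inversion at $y=\ln u$ now shows that the right-hand side of (4), with $G$ in place of $F$, is the CDF of $\mathcal TG$ at $u$. So (4) is equivalent to $F=\mathcal TF$. ∎

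### D. Proof of Corollary 2

Use the notation of Appendix A with $i=0$, and put $\kappa=\xi+(1-\xi)s$, so that $a_0=\xi/\kappa$. For large $t$, a delivery occurs exactly when slot $t$ is open and $Z=1$. Whether $t$ is open is independent of $(B,C,Z)$. Apply the ergodic theorem to the sum of the peaks and to their number. This gives

$$
\hat\Delta_0=\frac{\mathbb E[(B+C)Z]}{a_0}.
$$

The variable $C$ is independent of $(B,Z)$, so it contributes $1/\xi-1$. Also,

$$
\mathbb E[B(1-Z)]=\mathbb E\big[B(1-\xi)^B\big]=\frac{s(1-\xi)}{\kappa^2}=\frac{1-a_0}{\kappa}.
$$

Therefore

$$
\frac{\mathbb E[BZ]}{a_0}=\frac1\kappa+\frac1{a_0}\Big(\frac1s-\frac1\kappa\Big)=\frac1\kappa+\frac1s-1,
$$

which proves (7).

As $s$ runs over $(0,1]$, the function $1/s+1/\kappa$ decreases strictly from $\infty$ to $2$. If $c<2$, outage is therefore certain. If $c\ge2$, outage means $s<s^*$, where $s^*$ is the positive root of $c(1-\xi)s^2+\beta s-\xi=0$. Since $F$ is continuous, this has probability $F(s^*/p)$, which is (8). ∎

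### E. Proof of Theorem 3

Realize the marks as $G^{-1}(U_i)$, where $G^{-1}$ is the quantile function and the $U_i$ are i.i.d. uniform. Since $q$ is nonincreasing, the product (3) is nondecreasing in every mark. Hence $\mathcal T$ preserves stochastic order. Its iterates decrease when started from the point mass at $1$ and increase when started from the point mass at $0$.

Along either sequence the marks converge monotonically. Call the limiting laws $F^+$ and $F^-$, respectively. By (10), the logarithm of the $i$-th factor is bounded in absolute value by $L(v_i)$, and $\sum_iL(v_i)<\infty$ almost surely. By dominated convergence the products converge to the product with the limiting marks. Thus $\mathcal TF^\pm=F^\pm$, and both laws solve (4).

For the stated parameters, $q(x)=1/(2+1000x)$, so $q(1-q)^{\delta-1}\le q/(1-q)\le1/(1000x)$. Taking $z=-1$ in (11), as in Corollary 1, gives

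$$
\int x^{-1}\,G(dx)\le2\quad\Longrightarrow\quad\int x^{-1}\,\mathcal TG(dx)\le e^{0.5+0.06}<2.
$$

Taking $z=1$ gives $\int x\,\mathcal TG(dx)=\exp(-\varepsilon-K\int q\,dG)$. Since $q$ is convex and decreasing with $q(10^{-3})=1/3$, Jensen's inequality yields

$$
\int x\,G(dx)\le10^{-3}\quad\Longrightarrow\quad\int x\,\mathcal TG(dx)\le e^{-10}<10^{-3}.
$$

The point mass at $1$ meets the first condition, and the point mass at $0$ meets the second. By induction and monotone convergence, $\int x^{-1}F^+(dx)\le2$ and $\int x\,F^-(dx)\le10^{-3}$. Jensen's inequality turns the latter into $\int x^{-1}F^-(dx)\ge1000$. The right-hand side of (5) equals $1000+2\int x^{-1}F(dx)$, which gives the two bounds. ∎

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012, pp. 2731–2735.

[2] P. D. Mankar, M. A. Abd-Elmagid, and H. S. Dhillon, "Spatial distribution of the mean peak age of information in wireless networks," arXiv:2006.00290.

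[3] H. H. Yang, A. Arafa, T. Q. S. Quek, and H. V. Poor, "Age of information in random access networks: A spatiotemporal study," arXiv:2008.07717.

[4] H. H. Yang, A. Arafa, T. Q. S. Quek, and H. V. Poor, "Spatiotemporal analysis for age of information in random access networks under last-come first-serve with replacement protocol," *IEEE Trans. Wireless Commun.*, vol. 21, no. 4, pp. 2813–2829, 2022. Numbering and comments refer to arXiv:2109.08825.

[5] V. Tripathi, R. Talak, and E. Modiano, "Age of information for discrete time queues," arXiv:1901.10463.

[6] I. Kadota and E. Modiano, "Minimizing the age of information in wireless networks with stochastic arrivals," in *Proc. ACM MobiHoc*, 2019; arXiv:1905.07020.

[7] A. Kosta, N. Pappas, A. Ephremides, and V. Angelakis, "The age of information in a discrete time queue: Stationary distribution and non-linear age mean analysis," arXiv:2002.08798.

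[8] V. Tripathi, R. Talak, and E. Modiano, "Information freshness in multi-hop wireless networks," arXiv:2111.09217.

[9] P. Kaswan and S. Ulukus, "Age of information with non-Poisson updates in cache-updating networks," arXiv:2301.13830.

[10] R. D. Yates, "The age of information in networks: Moments, distributions, and sampling," arXiv:1806.03487.

[11] M. Haenggi, "The meta distribution of the SIR in Poisson bipolar and cellular networks," arXiv:1506.01644.

[12] H. H. Yang and T. Q. S. Quek, "Spatiotemporal analysis for SINR coverage in small cell networks," *IEEE Trans. Commun.*, vol. 67, no. 8, pp. 5520–5531, 2019.

[13] X. Sun, F. Zhao, H. H. Yang, W. Zhan, X. Wang, and T. Q. S. Quek, "Optimizing age of information in random-access Poisson networks," arXiv:2101.00817.

[14] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019, ch. 6.

[15] J. F. C. Kingman, *Poisson Processes*. Oxford University Press, 1993.

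[16] J. Gil-Pelaez, "Note on the inversion theorem," *Biometrika*, vol. 38, no. 3–4, pp. 481–482, 1951.
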